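# The histogram of declustering probabilities in a filtering model with rare earthquake clusters

Claude

*Autonomous unpublished manuscript*

The histogram of the conditional probabilities produced by a cluster identification procedure is studied when clusters are rare. The setting is Wu's filtering model for earthquakes, for which this histogram was found empirically to be U-shaped.

We show that the normalized histogram converges to the improper beta density $x^{-\kappa-1}(1-x)^{\kappa-2}$. The triggering mechanism enters the shape only through one exponent $\kappa>1$, and the limit is U-shaped exactly when $\kappa<2$. This criterion is made explicit for the "mother quake" and "domino" models. We also show that the real-time filter flags a vanishing fraction of what is flagged in retrospect. In the mother quake model, so does the most likely cluster sequence.

## 1. Introduction

Suppose a catalogue of $n$ events has been declustered, so that every event carries a conditional probability of being abnormal. The first thing one does with these $n$ numbers is to draw their histogram. We ask what shape it should have.

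The question comes from Wu [15], who models earthquakes as Poisson noise mixed with clusters, at most one of which is active at a time. For a Japanese catalogue he computes the probability that each quake is in a cluster (his Figure 1(b)) and the probability that a cluster is active at each quake (his Figure 4(b)). Both histograms pile up near 0 and near 1, and he regards this decisiveness as a merit of the model. A peak at 0 is expected when clusters are rare. It is not clear when there should be a peak at 1, or what lies between the peaks.

In this article we let the initiation rate $\varepsilon$ of clusters tend to zero. The histogram of the activity probabilities then has the limiting density
$$h_\kappa(x)=\kappa\,x^{-\kappa-1}(1-x)^{\kappa-2},\qquad 0<x<1. \tag{1.1}$$
The location of a new cluster quake may depend on all earlier locations in its cluster. Apart from boundedness and a restriction on the total offspring rate, we only require that one tail exponent exist. We verify this for Wu's model, edge effects included. The histogram of the membership probabilities is also found, for the mother quake model on a torus.

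In the literature on hidden Markov models, long-run averages of smoothing probabilities have been studied for fixed parameters [13]. Their law is generally not explicit, and in the analogous random field Ising chain it can be multifractal [14]. For rare transitions, the known asymptotics concern the filtering error of a finite chain whose transitions are all slow [12], the Lyapunov exponent of $2\times2$ transfer matrices [3, 6, 8], and the domain structure of the Ising chain [9].

The exponent $\kappa$ is of the type introduced by Kesten [11] (see also Goldie [7]). The tail of a two-sided sum along one excursion of a scalar random walk is obtained in [4]. For independent two-component mixtures, the role of the tail index of the likelihood ratio is developed in [1]. There the conditional odds are proportional to a single likelihood ratio, and (1.1) would follow from a change of variables.

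In the present model the odds involve every possible cluster in the catalogue, and the filter has unbounded dimension. Moreover, they must be controlled on events of probability about $\varepsilon^\kappa$, which can be much rarer than two neighbouring clusters. We know of no earlier limit law for their histogram. Two ideas in the proof are borrowed. The picture of a rare stretch of data acting as a single unit comes from disordered systems [9]. Deriving a ratio limit by a small modification of a long configuration is in the spirit of Kesten's argument for self-avoiding walks [10].

Section 2 defines the model and the exponent; Section 3 states the limit theorems; Section 4 applies them to the earthquake models; Section 5 discusses their scope; Appendix A develops the likelihood estimates; Appendix B proves the results of Sections 2–4.

## 2. The model with rare clusters

### 2.1. Formulation

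Single quakes form a Poisson process on $E\times[0,\infty)$ with mean measure $\mu(\mathrm du)\,\mathrm dt$. We choose the unit of time so that $\mu$ is a probability measure. All intensities are taken relative to $\mu$, which is $\gamma\nu$ in the notation of [15].

When no cluster is active, a mother quake arrives with intensity $\varepsilon g(u)$, where $\int g\,\mathrm d\mu=1$. While a cluster with marks $\mathbf y=(y_0,\dots,y_N)$ is active, offspring arrive with intensity $\lambda(u\mid\mathbf y)$. Each offspring ends the cluster with probability $p\in(0,1)$, and $q=1-p$. No cluster is active at time 0. We assume throughout that, for some constants $K\ge1$ and $a_->0$,

**(Condition 1)** $\quad g\le K,\quad \lambda\le K,\quad \displaystyle\int\lambda(u\mid\mathbf y)\,\mu(\mathrm du)=a(y_0)\ge a_-.$

Thus the total offspring rate depends only on the mother. In the *mother quake model*, $\lambda(u\mid\mathbf y)=\lambda(u,y_0)$. In the *domino model* ([15], Section 5), $\lambda(u\mid\mathbf y)=\lambda(u,y_N)$, and Condition 1 requires a kernel of constant total mass $a$.

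The $k$th observed quake has mark $u_k$ and time $\tau_k$. Put $\tau_0=0$ and $\Delta_k=\tau_k-\tau_{k-1}$. Let $D_k$ indicate that a cluster is active just after $\tau_k$, and let $\mathcal O_n$ be generated by the first $n$ marks and times. With $P$ the law of the model, the quantities in Figures 4(b) and 1(b) of [15] are
$$X_k=P(D_k=1\mid\mathcal O_n),\qquad \theta_k=P(\text{quake }k\text{ is in a cluster}\mid\mathcal O_n).$$

### 2.2. The cluster weights

Under the reference measure $Q$, the pairs $(u_k,\Delta_k)$, $k\in\mathbb Z$, are independent with law $\mu\otimes\mathrm{Exp}(1)$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$.

An *interval* is a set of integers $I=[i,j]$ with $i<j$. It *covers* $k$ if $i\le k<j$. Its length is $|I|=j-i$, and we put $t_I=\Delta_{i+1}+\dots+\Delta_j$ and $a_I=a(u_i)$. Its weight is
$$w_I=g(u_i)\,\mathrm e^{-a_It_I}\sum_{N\ge1}\ \sum_{i=i_0<\dots<i_N=j}p\,q^{N-1}\prod_{l=1}^N\lambda(u_{i_l}\mid u_{i_0},\dots,u_{i_{l-1}}). \tag{2.1}$$
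This sums over all clusters that begin with quake $i$ and end with quake $j$. It does not depend on $\varepsilon$. Define
$$W=\sum_{I\text{ covers }0}w_I,\qquad \chi(s)=\limsup_{\ell\to\infty}\frac1\ell\log E^Q\big[w_{[0,\ell]}^s\big],\quad s\ge1.$$

**Lemma 2.1.** *There is $\kappa\in(1,\infty)$ such that $\chi<0$ on $[1,\kappa)$, $\chi(\kappa)=0$ and $\chi>0$ on $(\kappa,\infty)$. For $1\le s<\kappa$,*
$$K_s:=\sum_{\ell\ge1}(\ell+1)\|w_{[0,\ell]}\|_s<\infty.$$
*Moreover, $\limsup_{x\to\infty}\log Q(W>x)/\log x=-\kappa$.*

Our second assumption is that this upper limit is a limit:

**(Condition 2)** $\quad Q(W>x)=x^{-\kappa+o(1)}$ as $x\to\infty$.

It is verified for both earthquake models in Section 4. Our normalizing constant is
$$T_\varepsilon=Q(\varepsilon W>1)=\varepsilon^{\kappa+o(1)}.$$

## 3. Limit of the histogram

From now on $\varepsilon\to0$ with the other parameters fixed, and the catalogue size satisfies
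$$n\ge\varepsilon^{-\kappa-\zeta}\quad\text{for some fixed }\zeta>0. \tag{3.1}$$

**Theorem 3.1.** *Under Conditions 1 and 2, for every $x\in(0,1)$,*
$$\frac{\#\{k\le n:X_k>x\}}{nT_\varepsilon}\longrightarrow\int_x^1h_\kappa(z)\,\mathrm dz=\Psi\Big(\frac x{1-x}\Big)$$
*in probability, where*
$$\Psi(r)=r^{-\kappa}+\frac{\kappa}{\kappa-1}\,r^{1-\kappa}.$$

The theorem concerns the histogram of a single catalogue. The exponent $\kappa$ in (3.1) cannot be lowered, since $nT_\varepsilon$ could then tend to zero while the numerator is an integer.

**Corollary 3.2.** *Under the same conditions:*

(a) *If $\kappa<2$, the limiting density is U-shaped and unbounded at both ends, with its minimum at $(\kappa+1)/3$. If $\kappa\ge2$, it is strictly decreasing.*

(b) *Flag the indices with $X_k>x$. The expected proportion of flagged indices at which no cluster is active (taken as 0 if none is flagged) tends to*
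$$\frac{(\kappa-1)(1-x)}{\kappa-1+x}.$$

Wu also provides a real-time filter and a Viterbi algorithm for the most likely cluster sequence. For rare clusters, neither is a substitute for the $X_k$.

**Theorem 3.3.** *Assume Conditions 1 and 2.*

(a) *For every $x\in(0,1)$, the expected number of $k\le n$ with $P(D_k=1\mid\mathcal O_k)>x$ is $o(nT_\varepsilon)$.*

(b) *In the mother quake model, the expected number of $k\le n$ at which the most likely cluster sequence has $D_k=1$ is $O(\varepsilon^c\,nT_\varepsilon)$ for some $c>0$.*

## 4. Application to the earthquake models

For the mother quake model, put
$$\Lambda_y(s)=\frac{\int(1+q\lambda(u,y))^s\,\mu(\mathrm du)}{1+sa(y)}.$$

**Proposition 4.1.** *The mother quake model always satisfies Condition 2. The equation $\Lambda_y(s)=1$ has one root $\kappa(y)$ in $(1,\infty)$, and $\kappa$ is the essential infimum of $\kappa(y)$ under $g\mu$. In particular, $\kappa<2$ if and only if*
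$$q^2\int\lambda(u,y)^2\,\mu(\mathrm du)>2p\,a(y) \tag{4.1}$$
*on a set of $y$ of positive $g\mu$-measure.*

This includes the model fitted in [15], which has a Gaussian kernel restricted to a rectangle.

To compare the two mechanisms we use the *torus setting*. Here $E$ is a flat torus, $\mu$ is uniform, $g=1$ and $\lambda(u,y)=a\varphi(u-y)$. The function $\varphi$ is a wrapped centred Gaussian density relative to $\mu$, with Fourier coefficients $\hat\varphi_\xi\in(0,1]$.

**Proposition 4.2.** *The domino model satisfies Condition 2 if $g$ and $\lambda$ are bounded away from zero. In the torus setting, $\kappa<2$ if and only if*
$$\frac{q^2a}{2}\sum_\xi\frac{\hat\varphi_\xi^2}{1-q}>1\quad\text{(mother quake)},\qquad \frac{q^2a}{2}\sum_\xi\frac{\hat\varphi_\xi^2}{1-q\hat\varphi_\xi}>1\quad\text{(domino)}.$$

So, with equal parameters, a U shape in the domino model implies one in the mother quake model, but not conversely.

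As an illustration, take a large planar region and replace the sums by integrals. In terms of Wu's parameters $\gamma,\lambda,d$, the two criteria become
$$\frac{\lambda}{4\pi d\gamma}\cdot\frac{q^2}{2p}>1,\qquad \frac{\lambda}{4\pi d\gamma}\Big(\log\frac1p-q\Big)>1.$$
His estimates are $\gamma=0.1070$, $\lambda=1.3274$, $d=0.0070$ and $p=0.2035$. Reading both intensities relative to the same measure, the first expression is about 220, and $\kappa\approx1.06$ when edges are neglected. The fitted model lies far inside the U-shaped regime.

We turn to the membership probabilities. In the torus setting, define
$$\beta(u,y)=\frac{q\lambda(u,y)}{1+q\lambda(u,y)},\qquad \mu_y(\mathrm du)=\frac{(1+q\lambda(u,y))^\kappa}{1+\kappa a}\,\mu(\mathrm du).$$
For the mother quake model, $\mu_y$ is a probability measure by Proposition 4.1. Let $\beta$ have the law of $\beta(\cdot,y)$ under $\mu_y$. This law does not depend on $y$.

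**Theorem 4.3.** *For the mother quake model in the torus setting and every $x\in(0,1)$,*
$$\frac{\#\{k\le n:\theta_k>x\}}{nT_\varepsilon}\longrightarrow E\int_{\min(1,\,x/\beta)}^1h_\kappa(z)\,\mathrm dz\qquad\text{in probability.}$$

The law of the marks during a typical cluster is proportional to $(1+q\lambda)\mu$. The power $\kappa$ in $\mu_y$ is a selection effect: the clusters that are found are unusually concentrated.

## 5. Discussion

For rare clusters, the U shape reflects a second moment condition, $\chi(2)>0$. It does not mean that most cluster activity has been found. The expected number of indices with $D_k=1$ is of order $n\varepsilon$, while only $n\varepsilon^{\kappa+o(1)}$ indices are flagged at any fixed threshold.

The results assume that the model is correct and its parameters are known. They give no rate of convergence, and we have not compared (1.1) numerically with the Japanese catalogue. Lemma A.5 shows that $T_\varepsilon/\varepsilon^\kappa$ is slowly varying, but we do not identify this factor. Overlapping clusters and offspring rates that decay in time are not covered.

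## Appendix A: Likelihood estimates and heavy intervals

Put $L=\log(1/\varepsilon)$, $M=\lfloor L^2\rfloor$ and $B_k=[k-3M,k+3M]$. An interval is *short* if its length is at most $M$, and *long* otherwise. We take $\varepsilon$ small. Positive constants $c,C$ may change from line to line. Neither they nor the $o(1)$ terms depend on $k$ or $n$.

Integrating the marks in (2.1) from last to first gives
$$E^Qw_{[0,\ell]}=\int g\,\frac{pa}{1+a}\Big(\frac{1+qa}{1+a}\Big)^{\ell-1}\mathrm d\mu\le(1-\rho)^{\ell-1},\qquad \rho=\frac{pa_-}{1+a_-}. \tag{A.1}$$
Also,
$$w_I\le K(1+K)^{|I|}. \tag{A.2}$$

### A.1. Comparison with the reference measure

The *span* of a cluster is the interval from the index of its mother to that of its last quake. Condition on a history with $D_l=0$, and let $\mathcal I$ be a family of disjoint intervals in $[l+1,l']$. Consider the event that $\mathcal I$ is exactly the family of spans meeting $[l+1,l']$. On this event, the density of $(u_k,\Delta_k)_{l<k\le l'}$ relative to $Q$ is
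$$\exp\Big\{-\varepsilon\Big(\sum_{k=l+1}^{l'}\Delta_k-\sum_{I\in\mathcal I}t_I\Big)\Big\}\prod_{I\in\mathcal I}\varepsilon w_I. \tag{A.3}$$
Indeed, a single quake contributes 1, a mother contributes $\varepsilon g$, and an offspring contributes $q\lambda$ or $p\lambda$. A gap contributes $\mathrm e^{-a\Delta}$ inside a span and $\mathrm e^{-\varepsilon\Delta}$ outside.

For a finite set $B$ of consecutive integers, let
$$F_B=\sum_{\mathcal I}\prod_{I\in\mathcal I}\varepsilon w_I.$$
The sum is over all families of disjoint intervals that each meet $B$, including the empty family.

**Lemma A.1.** *Let $B$ have first element $l+1\ge1$, and let $A$ be determined by $(u_k,\Delta_k)_{k\in B}$. Then*
$$(1-C\varepsilon)\,E^Q\Big[\mathrm e^{-\varepsilon\sum_B\Delta_k}\Big(1+\varepsilon\sum_{I\subset B}w_I\Big);A\Big]\le P(A)\le E^Q[F_B;A]. \tag{A.4}$$
*For any $B$, any event $A$ and $1<s<\kappa$,*
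$$E^Q[F_B;A]\le Q(A)+\big(\mathrm e^{K_s\varepsilon\,\#B}-1\big)Q(A)^{1-1/s}. \tag{A.5}$$
*In particular, if $\#B=O(M)$ and $Q(A)\le\varepsilon^{\kappa+c}$, then $E^Q[F_B;A]\le\varepsilon^{\kappa+c'}$ for some $c'>0$.*

**Proof.** Fix the family $\mathcal I$ of spans meeting $B$, and let $B'$ be the union of $B$ and these spans. No cluster is active just before the first quake of $B'$. Apply (A.3) on $B'$, bound the exponential by 1 and sum over $\mathcal I$. This gives the upper bound in (A.4).

Similarly, $I$ is a span with probability at most $\varepsilon E^Qw_I$, so $P(D_l=1)\le\varepsilon E^QW$. For the lower bound, restrict to $D_l=0$ and to families consisting of at most one interval, contained in $B$.

Disjoint intervals have independent weights under $Q$. Hence
$$\|F_B-1\|_s\le\prod_{I\cap B\ne\emptyset}(1+\varepsilon\|w_I\|_s)-1\le \mathrm e^{K_s\varepsilon\,\#B}-1,$$
and (A.5) is Hölder's inequality. The last claim holds because $1+(\kappa+c)(1-1/s)>\kappa$ for $s$ close to $\kappa$. $\square$

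### A.2. The conditional odds

For $I\subset[1,n]$, put $v_I=\varepsilon w_I\mathrm e^{\varepsilon t_I}$. A cluster that starts at $i$ and is still active after quake $n$ is represented by $[i,n+1]$. For it we put $v_{[i,n+1]}=\varepsilon w^\circ_{i,n}\mathrm e^{\varepsilon(\tau_n-\tau_i)}$, where
$$w^\circ_{i,n}=g(u_i)\mathrm e^{-a(u_i)(\tau_n-\tau_i)}\sum_{N\ge0}\ \sum_{i=i_0<\dots<i_N\le n}q^N\prod_{l=1}^N\lambda(u_{i_l}\mid u_{i_0},\dots,u_{i_{l-1}}).$$
As in (A.1), $E^Qw^\circ_{i,n}\le(1-\rho)^{n-i}$.

By the calculation giving (A.3), the conditional law of the family $\mathcal I$ of spans given $\mathcal O_n$ is proportional to $\prod_{I\in\mathcal I}v_I$, on disjoint families in $[1,n+1]$. Deleting $I$ from a family shows that
$$P(I\in\mathcal I\mid\mathcal O_n)\le v_I,\qquad P(I\in\mathcal I\mid\mathcal O_n,D_k=0)\le v_I. \tag{A.6}$$
The same deletion shows that the odds $R_k=X_k/(1-X_k)$ satisfy
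$$R_k=\sum_{I\text{ covers }k}v_I\,P(\text{no member of }\mathcal I\text{ meets }I\mid\mathcal O_n,D_k=0).$$
Therefore
$$\sum_{I\text{ covers }k}v_I\Big(1-\sum_{\substack{I'\cap I\ne\emptyset\\ I'\text{ does not cover }k}}v_{I'}\Big)_+\le R_k\le\sum_{I\text{ covers }k}v_I. \tag{A.7}$$

Call $k$ *ordinary* if the following three conditions hold:

- $3M<k\le n-3M$;
- $\sum_{l\in B_k}\Delta_l\le7M$;
- the sum of $v_I$ over long intervals meeting $[k-M,k+M]$ is at most $\varepsilon$.

Let $W_k'$ be the total weight of the short intervals covering $k$. Let $U_k$ be the total weight of the short intervals that meet $[k-M,k+M]$ and do not cover $k$. Define
$$A_k^+(r)=\{\varepsilon W_k'>r\},\qquad A_k^-(r)=A_k^+(r)\cap\{\varepsilon U_k\le1/L\}.$$
Both events are determined by the coordinates in $B_k$.

**Lemma A.2.** *The expected number of $k\le n$ that are not ordinary is at most $6M+n\mathrm e^{-cM}$. For fixed $0<r_1<r<r_2$, small $\varepsilon$ and ordinary $k$,*
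$$A_k^-(r_2)\ \Longrightarrow\ R_k>r\ \Longrightarrow\ A_k^+(r_1).$$

**Proof.** Let $I$ have length $\ell$, and let $\varepsilon\le\rho/8$. If $v_I>\varepsilon\mathrm e^{-\rho\ell/4}$, then $w_I>\mathrm e^{-\rho\ell/2}$ or $t_I>2\ell$. By (A.1) and Chernoff's bound, this has $Q$-probability at most $C\mathrm e^{-c\ell}$. By (A.4) and (A.5) with $B=I$, a bound of the same form holds under $P$ for small $\varepsilon$. The argument also applies to $[i,n+1]$, using $w^\circ_{i,n}$ and $\tau_n-\tau_i$.

At most $2M+\ell+1$ intervals of length $\ell$ meet $[k-M,k+M]$. Summing over $\ell>M$ shows that the third condition fails with probability at most $\mathrm e^{-cM}$. The second is handled by Chernoff's bound and Lemma A.1.

For ordinary $k$, every short interval meeting $[k-M,k+M]$ has $\varepsilon w_I\le v_I\le\mathrm e^{7\varepsilon M}\varepsilon w_I$. So (A.7) gives
$$\varepsilon W_k'\,\big(1-\mathrm e^{7\varepsilon M}\varepsilon U_k-\varepsilon\big)\le R_k\le\mathrm e^{7\varepsilon M}\varepsilon W_k'+\varepsilon,$$
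and the implications follow. $\square$

### A.3. Heavy intervals

An interval of very large weight has unusually small gaps throughout, while the gaps outside it are typical. This forces all such intervals in a neighbourhood to nearly coincide.

Put $b=1/(3\log(1+K))$. Fix $\eta\in(0,\eta_0]$, where
$$\eta_0=\min\Big\{\frac b8,\ \frac13\Big(1-\frac1{1+\kappa a_-}\Big),\ \frac1{2(1+\kappa K)}\Big\},$$
and let $m=\lfloor\eta L\rfloor$. Given $\delta\in(0,1/2]$, call $I$ *heavy* if it is short and $w_I\ge\varepsilon^{\delta-1}$. By (A.2), a heavy interval has length at least $bL\ge8m$. Let $H_k$ be the set of heavy intervals meeting $[k-2M,k+2M]$, and let $V_k$ be their total weight.

Let $\mathcal G_k$ be the event that, for every $I\in H_k$ and every interval $J\subset B_k$ of length $m$,
$$\Big|\frac{t_J}m-\frac1{1+\kappa a_I}\Big|\le\eta\ \text{ if }J\subset I,\qquad \Big|\frac{t_J}m-1\Big|\le\eta\ \text{ if }\#(I\cap J)\le1. \tag{A.8}$$
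It is determined by the coordinates in $B_k$.

**Lemma A.3.** *There are $\delta,c>0$, depending on $\eta$, such that $Q(\mathcal G_k^c)\le\varepsilon^{\kappa+c}$. On $\mathcal G_k$, the left endpoints of any two members of $H_k$ differ by less than $m$, and so do their right endpoints.*

**Proof.** Fix $I$, $J$ and $s\in(1,\kappa)$ with $\kappa-s\le\eta/2$. Consider the probability measure proportional to $w_I^s\,\mathrm dQ$. Given the marks, the gaps are independent exponentials. Their rate is $1+sa_I$ inside $I$ and 1 outside.

The numbers $1/(1+sa_I)$ and $1/(1+\kappa a_I)$ differ by at most $\eta/2$. By Chernoff's bound, (A.8) fails under this measure with probability at most $2\mathrm e^{-c_1\eta^2m}$, where $c_1$ is an absolute constant. Hence
$$Q(I\text{ is heavy and (A.8) fails})\le\varepsilon^{s(1-\delta)}\,E^Q[w_I^s]\cdot2\mathrm e^{-c_1\eta^2m}\le CK_s^s\,\varepsilon^{s(1-\delta)+c_1\eta^3}.$$
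Choose $s$ near $\kappa$ and $\delta$ small, so that the exponent exceeds $\kappa$. There are only $O(M^3)$ pairs $(I,J)$, which proves the first claim.

Suppose $[i,j],[i',j']\in H_k$ and $i'\ge i+m$. Then both inequalities in (A.8) apply to $J=[i,i+m]$. They are incompatible by the choice of $\eta_0$. Right endpoints are treated in the same way. $\square$

Fix this $\delta$. Let $\mathcal C_k$ be the event that $\mathcal G_k$ holds, $H_k\ne\emptyset$, and every member of $H_k$ contains $[k-m,k+m]$. It is determined by the coordinates in $B_k$. On $\mathcal C_0$ we have $V_0\le W$.

Let $\Gamma$ be the event that

- $\mathcal G_k$ holds for all $|k|\le M$;
- $\sum_{l\in B_0}\Delta_l\le7M$;
- the long intervals meeting $B_0$ have total weight at most 1.

By Lemma A.3, Chernoff's bound and (A.1),
$$Q(\Gamma^c)\le\varepsilon^{\kappa+c}. \tag{A.9}$$
On $\Gamma$, the intervals that meet $B_0$ and are not heavy have total weight at most $1+8M^2\varepsilon^{\delta-1}$, which is $o(1/(\varepsilon L))$.

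Let $\Gamma'$ be the part of $\Gamma$ on which some heavy interval $I$ covers 0. For fixed $r>0$ and small $\varepsilon$, the last bound gives $\Gamma\cap\{\varepsilon W>r\}\subset\Gamma'$.

On $\Gamma'$ we have $H_k=H_0$ for all $|k|\le M$. Indeed, $I$ belongs to each of these sets. By Lemma A.3, every member of one of them meets $I\subset[-M,M]$, and so belongs to all of them. In particular, the heavy intervals meeting $B_0$ are exactly the members of $H_0$, and no two of them are disjoint. Writing $F=F_{B_0}$, we obtain
$$\varepsilon W\le\varepsilon V_0+o(1),\qquad F\le(1+o(1))(1+\varepsilon V_0)\qquad\text{on }\Gamma'. \tag{A.10}$$

**Lemma A.4.** *For every measurable $f\ge0$,*
$$E^Q[f(V_0);\Gamma'\setminus\mathcal C_0]\le\frac{12\eta}b\,E^Q[f(V_0);\mathcal C_0].$$

**Proof.** Let $\Gamma'_l$ be the translate of $\Gamma'$ to index $l$. Write $l\to k$ if $\Gamma'_l\setminus\mathcal C_l$ and $\mathcal C_k$ both hold and $H_l=H_k$. In that case $V_l=V_k$, so stationarity gives the mass transport identity
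$$\sum_kE^Q[f(V_0);0\to k]=\sum_lE^Q[f(V_0);l\to0].$$

On $\Gamma'\setminus\mathcal C_0$, let $[i,j]$ be a heavy interval covering 0. By Lemma A.3, $0\to k$ for every $k\in[i+2m,j-2m]$. There are at least $bL/2$ such $k$.

On $\mathcal C_0$, let $[i,j]\in H_0$. If $l\to0$, then a member of $H_0$ covers $l$, so $i-m<l<j+m$. Also $l\notin[i+2m,j-2m]$, because $\mathcal C_l$ fails. There are at most $6m\le6\eta L$ such $l$. $\square$

### A.4. The tail of the total weight

In this subsection we assume Condition 2.

**Lemma A.5.** *For every $r>0$,*
$$\frac{Q(\varepsilon W>r)}{T_\varepsilon}\to r^{-\kappa},\qquad \frac{E^Q[1+\varepsilon W;\varepsilon W>r]}{T_\varepsilon}\to\Psi(r).$$

**Proof.** Let $t=\Delta_1+\dots+\Delta_m$. Condition on all marks, all other gaps, and the ratios $\Delta_l/t$ for $1\le l\le m$. Then $t$ still has the gamma density $f_m(t)\propto t^{m-1}\mathrm e^{-t}$.

On $\mathcal C_0$, the ratio $t/m$ lies in
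$$\Big[\frac1{1+\kappa K}-\eta_0,\ \frac1{1+\kappa a_-}+\eta_0\Big]\subset(0,1).$$
On this range, and for a fixed real $z$, define
$$\alpha(t)=\frac{m/t-1}{\kappa},\qquad \Phi(t)=t-\frac z{\alpha(t)}.$$
The function $\alpha$ is bounded away from 0 and $\infty$, and $\Phi'=1+O(1/m)$. Thus $\Phi$ is positive and injective for large $m$. Uniformly on the range,
$$\frac{f_m(\Phi(t))\,\Phi'(t)}{f_m(t)}=\exp\Big\{-\frac z{\alpha(t)}\Big(\frac mt-1\Big)+O(1/m)\Big\}=\mathrm e^{-\kappa z}+o(1).$$

On $\mathcal C_0$, every $I\in H_0$ contains $[0,m]$. By (A.8), $|a_I/\alpha(t)-1|\le K'\eta$, with $K'$ independent of $\eta$. Replacing $t$ by $\Phi(t)$ multiplies $w_I$ by $\mathrm e^{za_I/\alpha(t)}$. So the new value of $W$ is at least $\mathrm e^{z-K'\eta|z|}$ times the old value of $V_0$. A change of variables gives, for all $r>0$,
$$Q(\mathcal C_0,\ \varepsilon V_0>r)\le(\mathrm e^{\kappa z}+o(1))\,Q\big(\varepsilon W>r\mathrm e^{z-K'\eta|z|}\big).$$

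On the other hand, (A.9), (A.10) and Lemma A.4 give
$$Q(\varepsilon W>r_1)\le\varepsilon^{\kappa+c}+(1+12\eta/b)\,Q(\mathcal C_0,\ \varepsilon V_0>r_1\mathrm e^{-\eta}).$$
Given $r_1,r_2>0$ and $\eta<1/K'$, choose $z$ with $r_1\mathrm e^{-\eta+z-K'\eta|z|}=r_2$. By Condition 2, $\varepsilon^{\kappa+c}=o(Q(\varepsilon W>r_2))$. Hence
$$\limsup_{\varepsilon\to0}\frac{Q(\varepsilon W>r_1)}{Q(\varepsilon W>r_2)}\le(1+12\eta/b)\,\mathrm e^{\kappa z}.$$
As $\eta\to0$, the right side tends to $(r_2/r_1)^\kappa$. Exchanging $r_1$ and $r_2$ proves the first limit.

So the tail of $W$ is regularly varying with index $-\kappa<-1$. For such a tail, Karamata's theorem ([2], Sections 1.5–1.6) states that $E^Q[W;W>x]\sim\frac\kappa{\kappa-1}\,xQ(W>x)$. This gives the second limit. $\square$

**Lemma A.6.** *For every $r>0$,*
$$\limsup_{\varepsilon\to0}\ T_\varepsilon^{-1}E^Q\big[F;\{\varepsilon W>r\}\setminus(\Gamma\cap\mathcal C_0)\big]\le\frac{12\eta}b\,\Psi(r/2). \tag{A.11}$$
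*Moreover, $P(A_k^\pm(r))=(\Psi(r)+o(1))T_\varepsilon$ uniformly in $k>3M$.*

**Proof.** By (A.9) and Lemma A.1, $E^Q[F;\Gamma^c]=o(T_\varepsilon)$. The rest of the event in (A.11) lies in $(\Gamma'\setminus\mathcal C_0)\cap\{\varepsilon V_0>r/2\}$. Apply (A.10), and then Lemma A.4 with $f(v)=(1+\varepsilon v)\mathbf 1_{\{\varepsilon v>r/2\}}$. Since $V_0\le W$ on $\mathcal C_0$, Lemma A.5 gives (A.11).

By (A.4) and stationarity, $P(A_k^+(r))\le E^Q[F;\varepsilon W>r]$. On $\Gamma\cap\mathcal C_0$ we have $F\le(1+o(1))(1+\varepsilon W)$. Hence
$$P(A_k^+(r))\le\big(\Psi(r)+O(\eta)+o(1)\big)T_\varepsilon.$$

For the lower bound, fix $r'>r$. On $\Gamma\cap\mathcal C_0$ we have $W_0'\ge W-1$. Also $\varepsilon U_0\le1/L$ there, since no interval counted in $U_0$ is heavy. So (A.4) gives
$$P(A_k^-(r))\ge(1-o(1))\,E^Q\big[1+\varepsilon W;\ \Gamma\cap\mathcal C_0\cap\{\varepsilon W>r'\}\big].$$
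Since $1+\varepsilon W\le F$, Lemma A.5 and (A.11) bound this below by $(\Psi(r')-O(\eta)-o(1))T_\varepsilon$.

The events $A_k^-(r)\subset A_k^+(r)$ do not depend on $\eta$. Let $\eta\to0$ and $r'\downarrow r$. $\square$

## Appendix B: Proofs

**Proof of Lemma 2.1.** The function $\chi$ is an upper limit of convex functions, so it is convex. By (A.1), $\chi(1)<0$. By (A.2), $\chi(s)\le s\log(1+K)$.

Condition on $u_0$, integrate the gaps, and apply Jensen's inequality to the remaining marks. This gives
$$E^Q[w_{[0,\ell]}^s]\ge\int(gpa)^s\,\frac{(1+qa)^{s(\ell-1)}}{(1+sa)^{\ell}}\,\mathrm d\mu.$$
Thus $\chi(s)\ge s\log(1+qa_-)-\log(1+sK)$, which tends to infinity. The claims about $\kappa$ follow by convexity.

For $s<\kappa$, the norms $\|w_{[0,\ell]}\|_s$ decay exponentially. So $K_s<\infty$ and $W\in L^s$. For $s>\kappa$, we have $W\notin L^s$, since $W\ge w_{[0,\ell]}$ for all $\ell$. These two facts give the upper limit. $\square$

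**Proof of Theorem 3.1.** Let $Z_l$ be the list of marks of the cluster active after quake $l$, empty if there is none. This is a Markov chain, and the later marks and gaps depend on the past only through $Z_l$. For small $\varepsilon$, the chain moves to the empty state with probability at least $\rho$ from every state. Doeblin's coupling therefore gives, for $A_k=A_k^\pm(r)$ and $k'>k+6M$,
$$|P(A_k\cap A_{k'})-P(A_k)P(A_{k'})|\le P(A_k)(1-\rho)^{k'-k-6M-1}.$$

By Lemma A.6, the count $\sum_{3M<k\le n-3M}\mathbf 1_{A_k}$ has mean $(\Psi(r)+o(1))nT_\varepsilon$. By the last display, its variance is $O(MnT_\varepsilon)$. By (3.1), $M=o(nT_\varepsilon)$. Hence the count divided by $nT_\varepsilon$ tends to $\Psi(r)$ in probability.

By Lemma A.2, the expected number of indices that are not ordinary is $o(nT_\varepsilon)$. The implications in that lemma and the continuity of $\Psi$ now give
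$$\#\{k\le n:R_k>r\}/(nT_\varepsilon)\to\Psi(r)\quad\text{in probability.}$$
Finally, $\Psi(r)=\int_r^\infty\kappa(1+v)v^{-\kappa-1}\,\mathrm dv$. The substitution $v=z/(1-z)$ turns the integrand into $h_\kappa(z)\,\mathrm dz$. $\square$

**Proof of Corollary 3.2.** We have
$$(\log h_\kappa)'(x)=\frac{3x-\kappa-1}{x(1-x)},$$
which gives (a). In (b), the conditional mean of the proportion given $\mathcal O_n$ is the average of $1-X_k$ over the flagged indices. Put $r=x/(1-x)$. By Theorem 3.1, this average tends in probability to
$$\frac{\int_x^1(1-z)h_\kappa(z)\,\mathrm dz}{\int_x^1h_\kappa(z)\,\mathrm dz}=\frac{r^{-\kappa}}{\Psi(r)}=\frac{(\kappa-1)(1-x)}{\kappa-1+x}.$$
Bounded convergence completes the proof. $\square$

**Proof of Theorem 3.3.** (a) Let $k>3M$ and $r=x/(1-x)$, and put
$$S_k=\varepsilon\sum_{k-M<i\le k}w^\circ_{i,k},\qquad S_k'=\varepsilon\sum_{k-M<i\le k}w_{[i,k+1]}.$$
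Use the upper bound in (A.7) with $n=k$, together with the estimates in the proof of Lemma A.2. Outside an event of probability $\mathrm e^{-cM}$, the filter odds are at most $2S_k+\varepsilon$. So it suffices to prove that $P(S_k>r/3)=o(T_\varepsilon)$.

By (2.1),
$$S_k'\ge p\,\mathrm e^{-K\Delta_{k+1}}\,\bar\lambda(u_{k+1})\,S_k,$$
where $\bar\lambda$ is an $\mathcal O_k$-measurable convex combination of functions $\lambda(\cdot\mid\mathbf y)$. By Condition 1, $\mu(\bar\lambda\ge a_-/2)\ge a_-/(2K)$.

Given any history, the pair $(u_{k+1},\Delta_{k+1})$ has density at least $\mathrm e^{-(1+K)\Delta}$ relative to $\mu(\mathrm du)\,\mathrm d\Delta$. Consequently
$$P(S_k>r/3)\le C\,P(S_k'>r'),\qquad r'=p\,\mathrm e^{-K}a_-r/6.$$

The event $\{S_k'>r'\}$ is determined by the coordinates in $B_k$. Translated to $k=0$, it implies $\varepsilon W>r'$. For small $\varepsilon$ it is disjoint from $\Gamma\cap\mathcal C_0$, because there no interval ending at 1 is heavy. By (A.4) and (A.11), its probability is at most $(O(\eta)+o(1))T_\varepsilon$. Since $\eta$ is arbitrary, (a) follows.

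(b) In the mother quake model, with $y=u_i$,
$$w_{[i,j]}=g(y)\,\mathrm e^{-a(y)t_{[i,j]}}\,p\lambda(u_j,y)\prod_{i<l<j}\big(1+q\lambda(u_l,y)\big). \tag{B.1}$$
Hence
$$E^Q[w_{[0,\ell]}^s]=\int g(y)^s\,\frac{p^s\int\lambda(u,y)^s\mu(\mathrm du)}{1+sa(y)}\,\Lambda_y(s)^{\ell-1}\,\mu(\mathrm dy),$$
and so
$$\chi(s)=\log\operatorname*{ess\,sup}_{g\mu}\Lambda_y(s). \tag{B.2}$$

The largest single term of (2.1), say $w_I^*$, is obtained from (B.1) by replacing $1+q\lambda$ with $\max(1,q\lambda)$. Define $\Lambda_y^*$ by the same replacement. We have
$$(1+q\lambda)^\kappa-\max(1,q\lambda)^\kappa\ge\min(1,q\lambda)\ge q\lambda/K.$$
With (B.2), this gives $\Lambda_y^*(\kappa)\le1-c$ for $g\mu$-almost every $y$. The functions $\Lambda_y^*$ are uniformly Lipschitz near $\kappa$. Hence $\sup_IE^Q[(w_I^*)^s]<\infty$ for some $s>\kappa$.

Suppose $k$ is ordinary and the most likely sequence has a span $I$ covering $k$. Deleting that cluster cannot increase the likelihood, so $v_I\ge1$. Thus $I$ is short, and the same comparison gives $\varepsilon w_I^*\ge\mathrm e^{-7\varepsilon M}\ge1/2$.

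Under $Q$, a short interval covering $k$ with $\varepsilon w_I^*\ge1/2$ exists with probability at most $CM^2\varepsilon^s$. By Lemma A.1, the probability under $P$ is at most $\varepsilon^{\kappa+c'}$. The expected count is therefore at most $n\varepsilon^{\kappa+c'}+6M+n\mathrm e^{-cM}$, and (3.1) gives (b). $\square$

For the next two proofs we need the following fact. Let $Y_1,Y_2,\dots$ be independent, identically distributed, positive and bounded. Suppose $\log Y_1$ is integrable and has a density. Then, for $s>0$,
$$EY_1^s>1\quad\Longrightarrow\quad x^s\Pr\Big(\sup_jY_1\cdots Y_j>x\Big)\to\infty\quad(x\to\infty). \tag{B.3}$$
If $E\log Y_1\ge0$, the supremum is almost surely infinite. Otherwise $EY_1^{s_0}=1$ for some $s_0\in(0,s)$. Cramér's estimate ([5], Section XII.5) then states that the probability is asymptotic to a positive multiple of $x^{-s_0}$.

**Proof of Proposition 4.1.** The function $\log\Lambda_y$ is convex, is negative at 1, and tends to infinity. So it has one zero in $(1,\infty)$. The formula for $\kappa$ follows from (B.2), and (4.1) is the inequality $\Lambda_y(2)>1$.

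Let $s>\kappa$. The set of $y$ with $g(y)>0$ and $\Lambda_y(s)>1$ has positive $\mu$-measure. For such $y$, condition on $u_0=y$ and put
$$Y_l=(1+q\lambda(u_l,y))\,\mathrm e^{-a(y)\Delta_l},$$
so that $E^QY_l^s=\Lambda_y(s)$. By (B.1), $w_{[0,j+1]}$ is $Y_1\cdots Y_j$ times a factor depending only on $(u_{j+1},\Delta_{j+1})$. This factor exceeds some $c(y)>0$ with positive probability.

Stop the product when it first exceeds $x/c(y)$. By (B.3), $x^sQ(W>x\mid u_0=y)\to\infty$. By Fatou's lemma, $x^sQ(W>x)\to\infty$. This holds for every $s>\kappa$, and with Lemma 2.1 it proves Condition 2. $\square$

**Proof of Proposition 4.2.** Let $i<j<l-1$. In $w_{[i,l]}$, keep only the sequences that use both $j$ and $j+1$. This gives
$$w_{[i,l]}\ge c_2\,\mathrm e^{-a\Delta_{j+1}}\,w_{[i,j]}\,w_{[j+1,l]},\qquad c_2=\frac{q^2\inf\lambda}{pK}.$$
For $j\ge1$, put
$$Y_j=c_2\,\mathrm e^{-a\Delta_{j(\ell+1)}}\,w_{[j(\ell+1),\,j(\ell+1)+\ell]}.$$
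These variables are independent and identically distributed, and independent of $w_{[0,\ell]}>0$. Iterating the inequality gives $W\ge w_{[0,\ell]}\sup_jY_1\cdots Y_j$. If $s>\kappa$, then $\chi(s)>0$, so we can choose $\ell$ with $E^QY_1^s>1$. Condition 2 follows from (B.3).

In the torus setting, the mother quake criterion is (4.1) together with Parseval's identity.

For the domino model, expand $w_{[0,\ell]}^2$ over pairs of index sequences, and cut each pair at its common indices. Assign a factor $q$ to every step, leaving an overall factor $(p/q)^2$. Suppose two consecutive common indices have $j$ indices between them, of which $N$ are used by one sequence or the other. Integrating over the marks after the first common index, up to and including the second, gives
$$(qa)^{N+2}\varphi^{*(N+2)}(0)=\sum_\xi(qa\hat\varphi_\xi)^{N+2},$$
whatever the initial mark. There are $\binom jN2^N$ such patterns, and the gaps contribute $(1+2a)^{-j-1}$. So a piece of length $j+1$ contributes
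$$\sigma_{j+1}=\frac{q^2a^2}{(1+2a)^{j+1}}\sum_\xi\hat\varphi_\xi^2\,(1+2qa\hat\varphi_\xi)^j.$$

With $\sigma(x)=\sum_{j\ge1}\sigma_jx^j$, it follows that
$$\sum_{\ell\ge1}x^\ell E^Q[w_{[0,\ell]}^2]=(p/q)^2\sum_{N\ge1}\sigma(x)^N.$$
The radius of convergence of $\sigma$ exceeds 1. Thus the series on the left has radius of convergence below 1, that is, $\chi(2)>0$, exactly when $\sigma(1)>1$. Summing the geometric series gives
$$\sigma(1)=\frac{q^2a}2\sum_\xi\frac{\hat\varphi_\xi^2}{1-q\hat\varphi_\xi}.\qquad\square$$

**Proof of Theorem 4.3.** We add one requirement to $\mathcal G_k$. For every $[i,j]\in H_k$ and every $m$ consecutive indices strictly between $i$ and $j$, the empirical law of their marks must be within $\eta$ of $\mu_{u_i}$ in the bounded Lipschitz metric.

Lemma A.3 remains true. By (B.1), under the measure proportional to $w_{[i,j]}^s\,\mathrm dQ$ and given $u_i=y$, these marks are independent with law proportional to $(1+q\lambda(\cdot,y))^s\mu$. This law tends to $\mu_y$ uniformly in $y$ as $s\uparrow\kappa$. For $s$ near $\kappa$, Hoeffding's inequality on a finite net of test functions bounds the failure probability by $C(\eta)\mathrm e^{-c_3\eta^2m}$, with $c_3$ absolute. The rest of that proof, and the proofs of Lemmas A.4–A.6, are unchanged.

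Let $f$ be Lipschitz on $[0,1]$ and zero on $[0,x_0]$, where $x_0>0$. Put $\bar f(x)=Ef(x\beta)$. We show that
$$\frac1{nT_\varepsilon}\sum_{l\le n}\big(f(\theta_l)-\bar f(X_l)\big)\to0\quad\text{in probability.} \tag{B.4}$$
Call $k$ *central* if it is ordinary and $\mathcal C_k$ holds. Split $[1,n]$ into consecutive groups of $m$ indices, the last possibly shorter. Below, $\omega(\eta)$ denotes a deterministic bound that tends to zero with $\eta$.

*Groups containing a central index $k$.* Every $l$ with $|l-k|<m$ lies strictly inside all members of $H_k$. By (A.6), the other intervals containing $l$ have total conditional probability $o(1)$. By (B.1), given the data and that $[i,j]$ is a span, an interior quake $l$ belongs to the cluster with probability $\beta(u_l,u_i)$. Therefore
$$X_l=X_k+o(1),\qquad \theta_l=\sum_{[i,j]\in H_k}P([i,j]\in\mathcal I\mid\mathcal O_n)\,\beta(u_l,u_i)+o(1), \tag{B.5}$$
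and the probabilities in the sum add up to $X_k+o(1)$.

If $y,y'$ are the mother marks of two members of $H_k$, then $\mu_y$ and $\mu_{y'}$ are within $2\eta$ of each other. Equality of these measures would imply $\beta(\cdot,y)=\beta(\cdot,y')$. By continuity and compactness,
$$\sup_u|\beta(u,y)-\beta(u,y')|\le\omega(\eta).$$
Thus, for one fixed $y$, we have $|\theta_l-X_k\beta(u_l,y)|\le\omega(\eta)+o(1)$ throughout the group.

The functions $u\mapsto f(x\beta(u,y))$ are uniformly bounded and uniformly Lipschitz, and the empirical law of the marks in the group is within $\eta$ of $\mu_y$. So the group contributes at most $m(\omega(\eta)+o(1))$ in absolute value to the sum in (B.4). It contributes nothing unless all its $X_l$ exceed $x_0/2$. The total contribution of these groups is therefore at most
$$(\omega(\eta)+o(1))\,\#\{l\le n:X_l>x_0/2\}.$$

*Groups containing no central index.* Call $k$ *bad* if $X_k>x_0/3$ and $k$ is not central. By Lemma A.2, an ordinary bad index satisfies $A_k^+(r)\setminus\mathcal C_k$ for some fixed $r>0$. By (A.4) and (A.11), the expected number of bad indices is at most $(O(\eta)+o(1))nT_\varepsilon$.

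Suppose $l$ lies in such a group and its term in (B.4) is nonzero. If $X_l>x_0/3$, then $l$ is bad. Otherwise $\theta_l>x_0$. Since $\theta_l\le X_{l-1}+X_l$, with $X_0=0$, we get $X_{l-1}>2x_0/3$. By (B.5), $l-1$ cannot be central, so it is bad. These groups thus contribute at most $4\sup|f|$ times the number of bad indices.

Theorem 3.1 and Markov's inequality now give (B.4), on letting $\varepsilon\to0$ and then $\eta\to0$. By Theorem 3.1 again,
$$\frac1{nT_\varepsilon}\sum_{l\le n}f(\theta_l)\to\int_0^1Ef(z\beta)\,h_\kappa(z)\,\mathrm dz\quad\text{in probability.}$$
The limit asserted in the theorem is continuous in $x$. Approximating $\mathbf 1_{(x,1]}$ from above and below by such functions $f$ completes the proof. $\square$

## References

[1] Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

[2] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

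[3] Derrida, B. and Hilhorst, H.J. (1983). Singular behaviour of certain infinite products of random $2\times2$ matrices. *J. Phys. A* **16** 2641–2654.

[4] Enriquez, N., Sabot, C. and Zindy, O. (2009). A probabilistic representation of constants in Kesten's renewal theorem. *Probab. Theory Related Fields* **144** 581–613.

[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[6] Genovese, G., Giacomin, G. and Greenblatt, R.L. (2017). Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. *Comm. Math. Phys.* **351** 923–958.

[7] Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* **1** 126–166.

[8] Havret, B. (2018). Regular expansion for the characteristic exponent of a product of $2\times2$ random matrices. arXiv:1804.06166.

[9] Iglói, F. and Monthus, C. (2005). Strong disorder RG approach of random systems. *Phys. Rep.* **412** 277–431.

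[10] Kesten, H. (1963). On the number of self-avoiding walks. *J. Math. Phys.* **4** 960–969.

[11] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

[12] Khasminskii, R. and Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.* **63** 1–10.

[13] Kuljus, K. and Lember, J. (2010). Asymptotic risks of Viterbi segmentation. arXiv:1002.3509.

[14] Nowotny, T. and Behn, U. (2001). Convolution of multifractals and the local magnetization in a random field Ising chain. arXiv:cond-mat/0102328.

[15] Wu, Z. (2009). A cluster identification framework illustrated by a filtering model for earthquake occurrences. *Bernoulli* **15** 357–379. arXiv:0906.2099.
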